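\documentclass[10pt]{scrartcl}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fX}{\mathfrak{X}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title{A Direct Proof of the Mean Partition Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain's Mean Partition Theorem \cite{Jain2016} says that a local minimum of the
least squares consensus function is the average of the sample partitions, once
these are optimally relabeled to match it. We prove the theorem by expanding a
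single square. The proof needs no derivative, no lemma on convex functions, and
no prior solution of the Euclidean least squares problem. The same computation
proves the Expected Partition Theorem, where a lexicographic rule takes the
place of the theory of Dirichlet domains.
\end{abstract}

\section{Introduction}

Repeated clustering of one dataset seldom returns the same partition. Consensus
clustering condenses the different outcomes into one. A common choice is a mean
partition, which minimizes the average squared distance to the outcomes. Cluster
labels are arbitrary, so each distance is itself a minimum over relabelings, and
the resulting consensus function is in general neither smooth nor convex.

Dimitriadou et al.~\cite{Dimitriadou2002} found that a minimizer is nevertheless
an average of relabeled membership matrices. Jain \cite{Jain2016} sharpened this
to the Mean Partition Theorem, which covers all local minima and identifies the
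relabelings as the optimal ones. He also gave a version for probability
distributions, the Expected Partition Theorem. The shortest earlier argument for
the sample version that we know is due to Mixon, Needham, and Willey
\cite{Mixon2026}. Like Jain, they first show that a local minimum globally
minimizes an auxiliary convex function, and then identify the minimizer of that
function.

This note shows that the auxiliary minimization problem can be left out. We
present:
\begin{enumerate}
\item \emph{Mean Partition Theorem}: a proof that consists of one chain of
inequalities (Section \ref{proof:MPT}). This is our main purpose.
\item \emph{Expected Partition Theorem}: a proof by the same chain, together
with an explicit fundamental region. We also determine exactly which fundamental
regions may be used.
\item \emph{Optimal Multiple Alignment}: for completeness, a short proof of the
third and last theorem of \cite{Jain2016} by a known argument.
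\end{enumerate}
The references serve for credit and comparison. No proof depends on them.

\section{Background}

We adopt the setting and terminology of \cite{Jain2016}, with $m$ data points
and $\ell$ cluster labels.

\subsubsection*{Partitions}

A hard or soft assignment of the data points to labeled clusters is a matrix in
\[
\cX = \left\{\vec{X} \in [0,1]^{\ell \times m} \,:\,
\text{every column of } \vec{X} \text{ sums to } 1\right\}.
\]
This set is compact and convex. Let $\Pi$ be the group of $\ell \times \ell$
permutation matrices. A \emph{partition} is a set
$X = \pi(\vec{X}) = \{\vec{P}\vec{X} : \vec{P} \in \Pi\}$ with
$\vec{X} \in \cX$, and its members are its \emph{representations}. We write
$\cP$ for the set of partitions. Bold letters denote matrices.

\subsubsection*{Metric and Optimal Position}

Let $\inner{\vec{X},\vec{Y}} = \sum_{k,j} x_{kj}y_{kj}$ and
$\norm{\vec{X}}^2 = \inner{\vec{X},\vec{X}}$. The metric $\delta$ on $\cP$
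assigns to two partitions the least distance between their representations. Thus
\begin{equation}\label{eq:basic}
\delta(X,Y) \leq \norm{\vec{X}-\vec{Y}}
\qquad \text{for all } \vec{X} \in X,\ \vec{Y} \in Y,
\end{equation}
and $\vec{X}, \vec{Y}$ are \emph{in optimal position} if equality holds.
Applying one permutation to both matrices does not change their distance. Hence
every partition has a representation in optimal position with any prescribed
$\vec{Y} \in \cX$.

\section{Representation Theorems}

This section states the two theorems and compares their proofs with earlier
ones. The proofs themselves are in Appendix \ref{app:proofs}.

\subsection{The Mean Partition Theorem}

For partitions $X_1, \ldots, X_n \in \cP$, the consensus function, or
Fr\'echet function, is
\[
F_n(Z) = \frac{1}{n}\sum_{i=1}^n \delta(X_i, Z)^2, \qquad Z \in \cP.
\]
Its global minimizers are the \emph{mean partitions}. A partition $M$ is a
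\emph{local minimum} if $F_n(M) \leq F_n(Z)$ whenever $\delta(M,Z)$ is
sufficiently small.

\begin{theorem}[Mean Partition Theorem {\cite[Theorem 3.1]{Jain2016}}]
\label{thm:MPT}
Let $\vec{M}$ be any representation of a local minimum $M$ of $F_n$. Then
\[
\vec{M} = \frac{1}{n}\sum_{i=1}^n \vec{X}_i
\]
for every choice of representations $\vec{X}_i \in X_i$ in optimal position with
$\vec{M}$.
\end{theorem}

The proof looks at the difference $\vec{D}$ between the average and $\vec{M}$.
Moving $\vec{M}$ to $\vec{M} + t\vec{D}$ with $0 < t \leq 1$ lowers $F_n$ by at
least $(2t-t^2)\norm{\vec{D}}^2$. At a local minimum, $\vec{D}$ must therefore
vanish.

\medskip

The closest earlier proofs are those in \cite[Section B.1]{Jain2016}, in
\cite[Theorem 3.1]{Jain2015} for graphs, and in
\cite[Theorem 2.1 and Lemma 2.2]{Mixon2026}. The last is stated for a vector
space modulo a finite orthogonal group, and it adapts readily to $\cX$. All
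three bound $F_n$ from above by
$f(\vec{Z}) = \frac{1}{n}\sum_i \norm{\vec{X}_i - \vec{Z}}^2$ and then use three
facts:
\begin{enumerate}
\item[(a)] The function $f$ is convex.
\item[(b)] If a convex function touches another function from above at a local
minimum of the latter, then it has a global minimum there.
\item[(c)] The average of the $\vec{X}_i$ is the only minimizer of $f$.
\end{enumerate}
Jain proves (b) by contradiction and (c) by differentiation. Mixon et al.~prove
(b) as a lemma, by moving along a segment, and take (c) as known. We keep the
upper bound and the segment, but use none of (a)--(c). Our only computation,
taken at $t=1$, is the usual proof of (c). So the whole theorem takes no more
algebra than that one ingredient of the earlier proofs.

The simplification lies in this economy, since descent toward the average is a
familiar idea. Turner et al.~\cite[Lemmas 2.8 and 3.1]{Turner2014} test the same
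direction for persistence diagrams, using tangent cones and differentials of
semiconcave functions. Zemel and Panaretos \cite{Zemel2019} use the analogous
quadratic estimate to choose the step size of gradient descent in Wasserstein
space.

\subsection{The Expected Partition Theorem}

For a Borel probability measure $Q$ on $\cP$, let
\[
F_Q(Z) = \int_{\cP} \delta(X,Z)^2 \, dQ(X).
\]
A \emph{fundamental region} of $\vec{M} \in \cX$ is a set $\cF \subseteq \cX$
that contains $\vec{M}$, has connected closure, and meets each partition $X$ in
a single matrix $\phi(X)$. The map $\phi$ is understood to be Borel measurable,
so that it carries $Q$ to a measure $q$ on $\cF$. We call $\cF$ \emph{aligned}
if $\phi(X)$ is in optimal position with $\vec{M}$ for $Q$-almost every $X$.

\begin{theorem}[Expected Partition Theorem, cf.~{\cite[Theorem 3.2]{Jain2016}}]
\label{thm:EPT}
Let $\vec{M}$ be any representation of a local minimum $M$ of $F_Q$. Then
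$\vec{M}$ has a fundamental region $\cF$ with
\begin{equation}\label{eq:EPT}
\vec{M} = \int_{\cF} \vec{X} \, dq(\vec{X}).
\end{equation}
Moreover, a fundamental region of $\vec{M}$ satisfies \eqref{eq:EPT} if and only
if it is aligned.
\end{theorem}

In \cite{Jain2016}, the region comes from seven auxiliary statements on
stabilizers, Voronoi cells, Dirichlet domains, and cross sections. They draw on
the genericity of asymmetric partitions and on two theorems of
\cite{Ratcliffe2006}. Here Lemma \ref{lem:region} replaces all of this.

\medskip

A remark following the theorem in \cite{Jain2016} says that the choice of region
is immaterial. This must be read as referring to aligned regions, which are the
ones used in the proof there. To see that other regions exist, take
$\ell = m = 2$ and let $(u,v) \in [-1,1]^2$ stand for the matrix with first row
$\frac12(1+u, 1+v)$. Swapping the rows negates $(u,v)$, and distances are
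Euclidean up to a constant factor. Let $Q$ be uniform on the two partitions
represented by $a = (1,\frac12)$ and $b = (1,-\frac12)$. Points near the
midpoint $(1,0)$ are closer to $a$ than to $-a$ and closer to $b$ than to $-b$,
so the midpoint represents a local minimum. The set
$\{v > 0\} \cup \{v = 0,\, u \geq 0\}$ is a fundamental region of $(1,0)$. It
contains $a$ and $-b$, whose average is $(0,\frac12)$.

\section{Equivalence to Optimal Multiple Alignment}

The main application in \cite{Jain2016} turns the search for a mean partition
into a finite problem. A \emph{multiple alignment} is a tuple
$\fX = (\vec{X}_1, \ldots, \vec{X}_n)$ with $\vec{X}_i \in X_i$. Put
\[
\vec{M}_{\fX} = \frac1n \sum_{i=1}^n \vec{X}_i \in \cX,
\qquad
g_n(\fX) = \frac{1}{n^2} \sum_{i,j=1}^n \norm{\vec{X}_i - \vec{X}_j}^2,
\]
and call $\fX$ \emph{optimal} if it minimizes $g_n$.

\begin{theorem}[{\cite[Theorem 4.1]{Jain2016}}]\label{thm:alignment}
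The mean partitions are exactly the partitions $\pi(\vec{M}_{\fX})$, where $\fX$
runs through the optimal multiple alignments.
\end{theorem}

The proof combines the classical variance identity with an exchange of two
minimizations. Both steps also appear in \cite{Mixon2026}, in the proofs of
Theorems 3.9 and 2.3, respectively.

\section{Conclusion}

The Mean Partition Theorem follows from the convexity of $\cX$, inequality
\eqref{eq:basic}, and the expansion of one square. Ties between relabelings,
empty or coinciding clusters, and minima on the boundary of $\cX$ need no
separate treatment. Passing from samples to distributions requires only a
measurable way of breaking ties, which the lexicographic order supplies.

\appendix

\section{An Explicit Fundamental Region}

This section is needed only for Theorem \ref{thm:EPT}. Choosing the
lexicographically largest member of each orbit is a standard method of symmetry
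breaking; see \cite{Verschae2023} for its relation to Dirichlet domains. We rank
by closeness to $\vec{M}$ first.

\begin{lemma}\label{lem:region}
Every $\vec{M} \in \cX$ has a convex fundamental region all of whose members are
in optimal position with $\vec{M}$.
\end{lemma}

\begin{proof}
Consider the injective linear map
$\kappa(\vec{X}) = (\inner{\vec{X},\vec{M}}, x_{11}, x_{12}, \ldots, x_{\ell m})$.
Let $\phi(X)$ be the unique representation of $X$ for which $\kappa$ is
lexicographically largest, and let $\cF = \phi(\cP)$.

\step{1} All representations of $X$ have the same norm, so one with the largest
inner product with $\vec{M}$ is closest to $\vec{M}$. Hence $\phi(X)$ is in
optimal position with $\vec{M}$. In particular,
$\vec{M} = \phi(\pi(\vec{M})) \in \cF$.

\step{2} Let $\cL$ consist of the zero vector and all vectors whose first
nonzero entry is positive. Then
\[
\cF = \bigcap_{\vec{P} \in \Pi}
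\left\{\vec{X} \in \cX \,:\, \kappa(\vec{X} - \vec{P}\vec{X}) \in \cL\right\}.
\]
The set $\cL$ is convex and is a countable union of closed sets. Both properties
pass to linear preimages and finite intersections, hence to $\cF$. By convexity,
the closure of $\cF$ is connected. For closed $\mathcal{C} \subseteq \cX$, the
set $\phi^{-1}(\mathcal{C}) = \pi(\mathcal{C} \cap \cF)$ is a countable union of
compact sets, because $\cX$ is compact and $\pi$ is continuous by
\eqref{eq:basic}. Thus $\phi$ is Borel measurable.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:MPT}}\label{proof:MPT}

Put $\vec{D} = \frac1n \sum_i (\vec{X}_i - \vec{M})$. For $0 < t \leq 1$, the
matrix $\vec{M} + t\vec{D}$ is a convex combination of
$\vec{M}, \vec{X}_1, \ldots, \vec{X}_n$. So it represents a partition $M_t$, and
$\delta(M, M_t) \leq t\norm{\vec{D}}$. For small $t$, local minimality and
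\eqref{eq:basic} give
\[
F_n(M) \;\leq\; F_n(M_t)
\;\leq\; \frac1n \sum_{i=1}^n \norm{(\vec{X}_i - \vec{M}) - t\vec{D}}^2
\;=\; F_n(M) - 2t\norm{\vec{D}}^2 + t^2\norm{\vec{D}}^2,
\]
where we expanded the square and used
$\norm{\vec{X}_i - \vec{M}} = \delta(X_i, M)$. Since $t^2 < 2t$, it follows that
$\vec{D} = \vec{0}$. \qed

\subsection{Proof of Theorem \ref{thm:EPT}}

\step{1} Let $\cF$ be any aligned fundamental region of $\vec{M}$; one exists by
Lemma \ref{lem:region}. Put $\vec{D} = \int_{\cF} (\vec{X} - \vec{M})\,dq(\vec{X})$.
For $0 < t \leq 1$, the matrix
$\vec{M} + t\vec{D} = (1-t)\vec{M} + t\int_{\cF} \vec{X}\,dq(\vec{X})$ has
nonnegative entries and unit column sums. So it represents a partition $M_t$,
and $\delta(M,M_t) \leq t\norm{\vec{D}}$. For small $t$ we obtain, as before,
\[
F_Q(M) \;\leq\; F_Q(M_t)
\;\leq\; \int_{\cF} \norm{(\vec{X} - \vec{M}) - t\vec{D}}^2 dq(\vec{X})
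\;=\; F_Q(M) - (2t - t^2)\norm{\vec{D}}^2.
\]
Hence $\vec{D} = \vec{0}$, which is \eqref{eq:EPT}.

\step{2} For the converse, let $\phi$ belong to a fundamental region satisfying
\eqref{eq:EPT}, and let $\phi_0$ belong to the region of Lemma \ref{lem:region}.
Since $\norm{\phi(X)} = \norm{\phi_0(X)}$, we have
\[
0 \;\leq\; \norm{\phi(X) - \vec{M}}^2 - \delta(X,M)^2
\;=\; 2\inner{\phi_0(X) - \phi(X), \vec{M}}.
\]
Both $\phi$ and $\phi_0$ have $Q$-integral $\vec{M}$, the latter by Part 1. The
right-hand side therefore integrates to zero, and so it vanishes $Q$-almost
everywhere. \qed

\subsection{Proof of Theorem \ref{thm:alignment}}

Expanding gives
$\frac12 g_n(\fX) = \frac1n\sum_i \norm{\vec{X}_i}^2 - \norm{\vec{M}_{\fX}}^2$.
Hence, for every multiple alignment $\fX$ and every $\vec{Z} \in \cX$,
\[
J(\fX, \vec{Z}) := \frac1n \sum_{i=1}^n \norm{\vec{X}_i - \vec{Z}}^2
= \frac12\, g_n(\fX) + \norm{\vec{M}_{\fX} - \vec{Z}}^2.
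\]
By the second expression, the minimizers of $J$ are the pairs
$(\fX, \vec{M}_{\fX})$ with $\fX$ optimal. By the first,
$\min_{\fX} J(\fX,\vec{Z}) = F_n(\pi(\vec{Z}))$. So the second components of
these pairs are exactly the representations of mean partitions. \qed

\end{document}
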